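# z-Approximations for the directed TSP, measured from the average tour

Claude

*Autonomous unpublished manuscript*

## Abstract

An α z-approximation returns, in polynomial time, a solution whose excess over the optimum is at most α times the excess of a worst solution. Hassin and Khuller obtained α = 1/2 for the DIRECTED TRAVELING SALESMAN PROBLEM (TSP) on a complete digraph with arbitrary costs. For every fixed ε > 0 we give a deterministic algorithm with factor 1/3 + ε, and this factor holds even when the worst tour is replaced by the *average* tour. More strongly, there is a constant d = d(ε) such that, on more than d vertices, the average may be replaced by the mean cost of any d arc-disjoint tours, at an additive error of ε times the gap between the average and the optimum. For the original measure we also show that any ρ-approximation for the MAXIMUM DIRECTED TSP with non-negative weights yields a z-approximation with factor 1 − ρ + ε. With the 7/10-approximation in a preprint of Paluch, this gives 3/10 + ε.

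## 1 Introduction

Adding a constant to all arc costs of a TSP instance leaves the problem unchanged, yet it can turn any tour into a good ratio approximation. Zemel [14] proposed measures that do not have this defect. Under one of them, a polynomial time algorithm is an *α z-approximation* if its output S satisfies

$$c(S)-c_{\min}\le \alpha\,(c_{\max}-c_{\min}),$$

where $c_{\min}$ and $c_{\max}$ are the smallest and largest costs of a solution. The number 1 − α is also known as the differential ratio.

Hassin and Khuller [8] proved a factor of 1/2 for the directed TSP and 1/3 for the undirected TSP (for the latter see also Monnot [10]). The undirected factor was lowered to 1/4 + O(1/n) by Escoffier and Monnot [4], and to 1/4 by Amano and Makino [2]. We know of no published improvement in the directed case.

The worst tour can be a weak point of reference. A single very expensive arc makes $c_{\max}$ so large that a random tour meets the guarantee. The mean cost $c_{\rm avg}$ of all tours is a more demanding one, and it is the reference used in domination analysis, for example by Gutin and Yeo [7]. We consider a reference that is more demanding still. On $n>d$ vertices, let $b_d$ be 1/d times the minimum cost of a spanning subgraph with all indegrees and outdegrees equal to d. Then $b_d\le c_{\rm avg}\le c_{\max}$, and $b_d$ is at most the mean cost of any d arc-disjoint tours.

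Our main result (Section 2) is that for every fixed ε > 0 there is a constant d such that, when $n>d$, a tour with

$$c(S)\le \tfrac23\,c_{\min}+\tfrac13\,b_d+\varepsilon\,(c_{\rm avg}-c_{\min}) \tag{1}$$

can be found in polynomial time. In particular, for every n we obtain

$$c(S)-c_{\min}\le(\tfrac13+\varepsilon)(c_{\rm avg}-c_{\min}). \tag{2}$$

Thus both the factor and the point of reference of [8] are improved.

The constant 2/3 is familiar from the MAXIMUM DIRECTED TSP with non-negative weights. There it was obtained by Kaplan, Lewenstein, Shafrir and Sviridenko [9], and more simply by Paluch, Elbassioni and van Zuylen [13]. Those algorithms find heavy disjoint paths and join them arbitrarily. For (1) the joining arcs must be paid for, and the ends of the paths may be precisely the vertices between which all arcs are expensive. We therefore construct paths whose ends behave like a random third of the vertices, and show that such paths can be joined for about $b_d/3$.

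Two of our tools come from earlier work. The half-edge graph and its rounding into three path systems are from [13]. Merging matchings along short alternating pieces is the method of Chekuri, Vondrák and Zenklusen [3]; balancing along tours was used for the multi-criteria maximum TSP in [5]. We prove the versions that we need.

In Section 3 we return to the worst tour and show that, up to ε, z-approximation is no harder than the maximization problem. Paluch's preprint [12] gives a ratio of 7/10 for that problem, and hence a z-factor of 3/10 + ε. This is our only bound that depends on [12]. We do not rely on the ratio of 3/4 announced in the earlier preprint [11].

## 2 The directed traveling salesman problem

We are given a complete loopless digraph on a set V of n vertices, with rational costs c(u,v) of either sign. No triangle inequality is assumed. Note that $c_{\rm avg}=\frac1{n-1}\sum_{u\ne v}c(u,v)$.

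A *fractional cover* is a non-negative vector y on the arcs that has total value 1 leaving each vertex and total value 1 entering each vertex. It is *d-spread* if no entry exceeds 1/d. By the integrality of bipartite flows, $b_d$ is the minimum cost of a d-spread fractional cover. The uniform vector 1/(n−1) shows that $b_d\le c_{\rm avg}$.

A *path cover* is a set of vertex-disjoint directed paths spanning V, where single vertices count as paths. We write X for the set of last vertices of the paths and Y for the set of first vertices.

Fix $0<\varepsilon<1$ and put

$$\ell=\lceil 4000/\varepsilon\rceil,\quad \delta=\ell^{-2},\quad k=4\ell^4,\quad L=k^3,\quad D=k^8,\quad d=\ell D .$$

Instances with $n\le d$ are solved exactly by enumeration, so we assume $n>d$.

The *half-edge graph* Γ is undirected. It has two *slots* $v^+,v^-$ for each vertex v, and two nodes $e_u,e_v$ for each unordered pair $e=\{u,v\}$. Its edges for that pair are

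$$e_ue_v,\quad u^+e_u,\quad u^-e_u,\quad v^+e_v,\quad v^-e_v .$$

We call $u^+e_u$ and $v^-e_v$ the *halves* of the arc (u,v). A tour gives a perfect matching of Γ: take both halves of each of its arcs, and take $e_ue_v$ for every unused pair. A pair is *full* in a matching if both $e_u$ and $e_v$ are matched to slots. The full pairs form a simple graph on V of maximum degree two.

To *cut* a graph of maximum degree two, number the edges of each component consecutively, draw one uniform residue modulo L, and delete the edges with that residue. Each edge is deleted with probability 1/L. The remaining components, called *pieces*, have fewer than 2L edges each.

**Algorithm:**

1. Subtract optimal dual values of the assignment problem from the costs, so that $c\ge0$ and some cycle cover has cost zero.
2. Consider the points of the perfect matching polytope of Γ in which the two halves of each arc (u,v) have a common value x(u,v). Find one that minimizes c(x), and write it as a convex combination of perfect matchings. Draw $N_1,\dots,N_k$ independently from this combination.
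3. Let $W_1=N_1$. For $i=2,\dots,k$ form $W_i$ as follows. Keep $W_{i-1}\cap N_i$ and cut the symmetric difference of $W_{i-1}$ and $N_i$. Independently in each piece, take the edges of $N_i$ with probability 1/i, and otherwise take those of $W_{i-1}$. Let $W=W_k$.
4. Cut the graph of the full pairs of W. Independently in each piece, choose uniformly one of the three path systems of Lemma 2.2. Let P be the resulting path cover.
5. Give each path of P an independent uniform label in $\{1,\dots,\ell\}$. Call an arc *admissible* if it leads from the last vertex of a path to the first vertex of a path whose label is larger by one. Find a set Q of admissible arcs, with distinct tails and distinct heads, that minimizes
$$c(Q)+\sum_{u\in X\text{ not a tail in }Q}p(u)+\sum_{v\in Y\text{ not a head in }Q}q(v), \tag{3}$$
where
$$p(u)=\frac{2}{n-1}\sum_v c(u,v)+\frac{2c_{\rm avg}}{n-2},\qquad q(v)=\frac{2}{n-1}\sum_u c(u,v).$$
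6. Turn the path cover $P\cup Q$ into a tour S by Lemma 2.4, and return S.

Step 2 takes polynomial time by the ellipsoid method [6], and Step 5 is a bipartite matching problem.

**Theorem 2.1** *For every fixed $0<\varepsilon<1$, with $d=O(\varepsilon^{-33})$ as above and $n>d$, the algorithm satisfies (1) in expectation. It can be derandomized in polynomial time. Consequently there is a deterministic polynomial time algorithm that satisfies (2) for all n, and it is a (1/3 + ε) z-approximation for the directed TSP.*

Step 1 shifts the cost of every fractional cover by the same amount, so it does not affect (1) or (2). We assume $c\ge0$ in the rest of this section.

### 2.1 Paths with balanced ends

For a set N of edges of Γ, let $h_N(u,v)$ be one half of the number of halves of (u,v) in N. In a full pair $e=\{u,v\}$, mark the end at u by + or − according to the slot matched to $e_u$, and likewise at v. Two ends at the same vertex have different marks.

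A pair with opposite marks is *directed*: it contains both halves of the arc from its + end to its − end. A pair with equal marks is *mixed*: it contains one half of each of its two arcs. The next lemma is essentially that of [13].

**Lemma 2.2** *Let K be a path, or a cycle with at least three edges, formed by full pairs. There are three systems of vertex-disjoint directed paths on K such that the arc of each directed pair is in exactly two of them, each arc of a mixed pair is in exactly one, and no other arc is used.*

**Proof:** If K is a directed cycle, split its arcs into three non-empty classes and omit each class in turn.

Otherwise, fix a direction of traversal of K. Let A consist of the arcs of the directed pairs. Among the arcs of directed and mixed pairs, let F consist of those pointing forward and B of those pointing backward. The multiplicities are as required. The set A is a path system, because the marks at each vertex differ and K is not a directed cycle. The sets F and B are path systems unless they go all the way around a cycle.

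Suppose that F does; the case of B is symmetric. Then no directed pair points backward, and some pair is mixed. The cycle has equally many + and − marks, so some pair is marked (+,+). Let (u,v) be its forward arc. The next pair has mark − at v and does not point backward, so it is mixed. Hence no arc of A meets v, and no arc of A leaves u. Moving (u,v) from F to A leaves both sets path systems.

If B also goes around the cycle, then all pairs are mixed. The cycle then has even length at least four, and A consists of (u,v) alone. Move to A an arc of B that is disjoint from (u,v). ∎

For $a\in\mathbb R^V$ and $Z\subseteq V$, write $a(Z)=\sum_{v\in Z}a_v$. We call a random path cover *θ-balanced* if the following hold for both Z = X and Z = Y:

- **(B1)** $\Pr[v\in Z]\le\theta+\delta$ for every vertex v.
- **(B2)** $E\,|a(Z)-\theta a(V)|\le\delta$ for every $a\in[0,1/D]^V$ with $a(V)\le1$.

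**Lemma 2.3** *The path cover P of Step 4 is 1/3-balanced, and $E\,c(P)\le\frac23c_{\min}$.*

**Proof:** Every tour is feasible in Step 2, so $c(x)\le c_{\min}$. The degree constraints at the slots make x a fractional cover, and $E\,h_{N_i}=x$.

Condition for the moment on $N_1,\dots,N_k$, and let ν(f) be the fraction of them that contain the edge f. The pieces in Step 3 are node-disjoint, so each $W_i$ is a matching. Induction on i gives

$$(1-k/L)\,\nu(f)\le\Pr[f\in W]\le\nu(f). \tag{4}$$

In particular, each node of Γ is unmatched in W with probability at most k/L.

Let $W^*\subseteq W$ consist of the halves in the full pairs that survive the cut in Step 4. By Lemma 2.2,

$$\Pr[(u,v)\in P\mid W^*]=\tfrac23\,h_{W^*}(u,v).$$

Together with (4) this gives $E\,c(P)\le\frac23c(x)$.

We verify the balance conditions for X; for Y, exchange tails and heads. Let $a\ge0$ with $a(V)\le1$, and define

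$$\varphi(N)=\sum_u a_u\sum_v h_N(u,v).$$

This function is additive over the edges of N, and each edge contributes at most $\max_u a_u$. A vertex is outside X exactly when an arc of P leaves it. Therefore

$$E[a(V\setminus X)\mid W^*]=\tfrac23\,\varphi(W^*).$$

Also $E\,\varphi(N_i)=a(V)$. In a perfect matching every vertex lies in two full pairs and every half belongs to a full pair, so $0\le\varphi(N_i)\le2$. Hence $U=\bigcup_iN_i$ has $\varphi(U)\le2k$.

A half at $e_u$ can lie in $W\setminus W^*$ only if $e_v$ is unmatched or the pair e is deleted by the cut. Given the $N_i$, this has probability at most (k+1)/L. Thus

$$E[\varphi(W)-\varphi(W^*)]\le 2k(k+1)/L\le3/k. \tag{5}$$

Take a to be the indicator of a vertex v. Then (4) and (5) give $\Pr[v\notin X]\ge\frac23(1-4/k)\ge\frac23-\delta$, which is (B1).

Now let $a\le1/D$. Besides (5), there are three sources of error.

*Sampling.* The mean $\bar\varphi$ of $\varphi(N_1),\dots,\varphi(N_k)$ satisfies $E|\bar\varphi-a(V)|\le1/\sqrt k$.

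*Merging.* Let $\xi_i=\varphi(W_i)-\frac{i-1}{i}\varphi(W_{i-1})-\frac1i\varphi(N_i)$. The cut in round i removes expected φ-value at most 2k/L. Given the cut, the choices in the pieces have total variance at most

$$\sum_K\varphi(K)^2\le(2L/D)\cdot2k,$$

where K ranges over the pieces. So $E|\xi_i|\le2k/L+2\sqrt{kL/D}=4/k^2$. Since $\varphi(W)-\bar\varphi=\sum_{i\ge2}(i/k)\xi_i$, we get $E|\varphi(W)-\bar\varphi|\le4/k$.

*Rounding.* The pieces in Step 4 are vertex-disjoint and have at most 2L vertices each. Given $W^*$, the variance of $a(V\setminus X)$ is therefore at most $2L/D\le1/k^2$.

Adding these bounds,

$$E\,|a(V\setminus X)-\tfrac23a(V)|\le\frac1{\sqrt k}+\frac8k\le\frac2{\sqrt k}=\delta .$$

This is (B2). ∎

### 2.2 Joining the paths

The two lemmas that follow hold for any non-negative costs. We use the following *exchange* on a tour with $m\ge3$ vertices, in which v′ denotes the successor of v. To remove an arc (u,u′), choose a uniformly random pair of vertices other than u. Name them v and t so that u, v, t appear in this cyclic order. Replace

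$$(u,u'),\ (v,v'),\ (t,t')\qquad\text{by}\qquad (u,v'),\ (t,u'),\ (v,t').$$

The result is again a tour, and the new arcs are distributed as follows:

- A given arc leaving u is the first new arc with probability at most 2/(m−1).
- A given arc entering u′ is the second with probability at most 2/(m−1).
- Any given arc is the third with probability at most 2/((m−1)(m−2)).

**Lemma 2.4** *From a path cover P′ with last vertices X′ and first vertices Y′, one can compute a tour of cost at most $c(P')+p(X')+q(Y')$. Moreover, $p(V)+q(V)\le7c_{\rm avg}$.*

**Proof:** Join the paths arbitrarily into a tour, and mark the joining arcs. While a marked arc (u,u′) remains, remove it by the exchange whose three new arcs are cheapest, and leave the new arcs unmarked. By the probabilities above, these arcs cost at most $p(u)+q(u')$.

The marked arcs have distinct tails in X′ and distinct heads in Y′. The final tour contains only new arcs and arcs of P′, which proves the first claim. Finally, $p(V)+q(V)=(4+\frac{2n}{n-2})c_{\rm avg}\le7c_{\rm avg}$, since $n\ge6$. ∎

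**Lemma 2.5** *Let $1/3\le\theta\le1$, and let P be any θ-balanced random path cover. Steps 5 and 6 produce a tour S with*

$$E\,c(S)\le E\,c(P)+\theta\,b_d+\frac{200}{\ell}\,c_{\rm avg}.$$

**Proof:** Labels increase along the arcs of Q, so $P\cup Q$ is a path cover. By Lemma 2.4, c(S) is at most c(P) plus the minimum of (3). The bipartite matching polytope is integral, so it suffices to exhibit a good fractional solution of (3). Let y be a d-spread fractional cover of cost $b_d$.

Call an arc (u,v) *bad* if $\Pr[u\in X,\,v\in Y]>\theta^2+2\delta$. Fewer than D bad arcs leave any vertex u. Otherwise, let a equal 1/D on the heads of D of them and zero elsewhere. Then $E[\mathbf 1_{u\in X}\,a(Y)]>\theta^2+2\delta$, whereas (B1) and (B2) bound this expectation by $\theta(\theta+\delta)+\delta$. In the same way, fewer than D bad arcs enter any vertex.

Set $g(u,v)=(\ell/\theta)\,y(u,v)$ on the admissible arcs that are not bad, and g = 0 elsewhere. An arc that is not bad is admissible with probability at most $(\theta^2+2\delta)/\ell$. Hence

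$$E\,c(g)\le(\theta+6\delta)\,b_d. \tag{6}$$

Let $R_u=\sum_vg(u,v)$ and $C_v=\sum_ug(u,v)$. Fix u, and put $a_v=y(u,v)$ and $a_u=0$. Then $a(V)=1$ and $a\le1/d$, so (B2) applies to a.

If $u\notin X$, or the path of u has label ℓ, then $R_u=0$. Otherwise, condition on P and on the label of that path. Every $v\in Y$ contributes $(\ell/\theta)a_v$ to $R_u$ with probability 1/ℓ, except for the heads of bad arcs and the first vertex of the path of u. There are at most D exceptions. So the conditional mean of $R_u$ lies between $a(Y)/\theta-3/\ell$ and $a(Y)/\theta$. The conditional variance is at most

$$(\ell/\theta)^2\sum_v a_v^2/\ell\le9\ell/d\le9\delta^2 .$$

By (B2), $E|a(Y)/\theta-1|\le3\delta$. Writing $z^+=\max\{z,0\}$, we conclude that

$$E\,(R_u-1)^+\le6\delta,\qquad E[\mathbf 1_{u\in X}(1-R_u)^+]\le\frac1\ell+\frac3\ell+6\delta\le\frac7\ell .$$

The same bounds hold for $C_v$, with Y in place of X.

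Now define

$$f(u,v)=\frac{g(u,v)}{\max\{1,R_u\}\cdot\max\{1,C_v\}} .$$

This is a fractional matching on the admissible arcs, and $f\le g$. For $u\in X$,

$$1-\sum_vf(u,v)\le(1-R_u)^++\sum_vg(u,v)\,(C_v-1)^+ .$$

Since $g\le3\ell y$, the expected coefficient of p(u) in (3) is at most $7/\ell+3\ell\cdot6\delta=25/\ell$. The same holds for q(v).

By (6) and Lemma 2.4, the expected value of f in (3) is at most

$$(\theta+6\delta)\,b_d+\frac{175}{\ell}\,c_{\rm avg}.$$

The lemma follows because $b_d\le c_{\rm avg}$ and $6\delta\le25/\ell$. ∎

### 2.3 The bound and its derandomization

**Proof of Theorem 2.1:** Lemmas 2.3 and 2.5 give

$$E\,c(S)\le\tfrac23c_{\min}+\tfrac13b_d+\tfrac{200}{\ell}\,c_{\rm avg}. \tag{7}$$

It remains to compare $c_{\rm avg}$ with $c_{\rm avg}-c_{\min}$. Take the cycle cover of cost zero from Step 1, and select each of its arcs independently with probability 1/2. Keep an arc if it is selected and the next arc on its cycle is not. No two consecutive arcs are kept, so this gives a path cover of cost zero.

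Each vertex lies in X with probability 3/4, and this event is correlated with at most two others of the same kind. For a as in (B2), the variance of a(X) is therefore at most $\frac34\sum_va_v^2\le1/D\le\delta^2$. The same holds for Y, so this path cover is 3/4-balanced. By Lemma 2.5,

$$c_{\min}\le\left(\tfrac34+\tfrac{200}{\ell}\right)c_{\rm avg}\le\tfrac45\,c_{\rm avg}.$$

Thus $c_{\rm avg}\le5(c_{\rm avg}-c_{\min})$, and the last term of (7) is at most $\varepsilon(c_{\rm avg}-c_{\min})$. This proves (1) in expectation.

To derandomize, observe that the algorithm makes O(k) independent rounds of random choices:

- Each $N_i$ comes from a list of polynomial length.
- Each cut uses one of L residues.
- Within a round of Step 3, and within Step 4, the analysis uses only means and variances. Pairwise independent choices for the pieces therefore suffice.
- In Step 5 we condition on one label before computing a variance. Three-wise independent labels therefore suffice.

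The choices in the last two items can be generated from uniform variables with ranges of constant size. Three-wise independent variables of this kind have explicit sample spaces of polynomial size (see [1]; for a composite range, take a product over its prime factors). Since k is a constant, we can enumerate all outcomes and return the cheapest tour.

Finally, (2) and the z-factor follow from $b_d\le c_{\rm avg}\le c_{\max}$. ∎

**Remark:** Hassin and Khuller [8] show that STACKER CRANE, with special arcs forming a perfect matching, is the directed TSP on those arcs. Our results therefore apply to that problem as well.

## 3 The maximum traveling salesman problem

In the MAXIMUM DIRECTED TSP the weights are non-negative, and a ρ-approximation returns a tour with at least ρ times the maximum weight. Since the lightest tour has non-negative weight, an α z-approximation is a (1 − α)-approximation for this problem (compare [10]). We prove the converse up to ε. Here the point of reference is the worst tour.

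**Theorem 3.1** *Let $0<\rho\le1$, and suppose that the MAXIMUM DIRECTED TSP has a polynomial time ρ-approximation. Then for every fixed ε > 0 the directed TSP with arbitrary costs has a (1 − ρ + ε) z-approximation.*

**Proof:** We may assume $\varepsilon<\rho$. Take ℓ and d as in Section 2, and solve instances with $n<16d/\varepsilon$ by enumeration. We maximize $w=-c$. Let $w_{\max}$ and $w_{\min}$ denote the extreme tour weights.

Compute a spanning subgraph F of minimum weight with all indegrees and outdegrees equal to d. This is a capacitated transportation problem. Subtract from w optimal dual values of its degree constraints, which shifts all tour weights equally. By complementary slackness, we now have $w\le0$ on F and $w\ge0$ outside F. Let M be the maximum weight of a tour under $w^+=\max\{w,0\}$. Then $M\ge0$ and $w_{\max}\le M$.

We first bound $w_{\min}$. Apply Lemma 2.5 with costs $w^+$ to the path cover without arcs, which is 1-balanced. For these costs F shows that $b_d=0$, and the average tour costs at most M. Hence

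$$w_{\min}\le\frac{200}{\ell}M\le\frac{\varepsilon}{2}M. \tag{8}$$

Next, run the given algorithm on $w^+$ to obtain a tour T with $w^+(T)\ge\rho M$. Delete the arcs of T that belong to F. If fewer than 8d arcs were deleted, delete the lightest remaining ones until 8d are gone. This leaves a path cover P with $m\ge8d$ paths and

$$w(P)\ge(1-8d/n)\,\rho M\ge(\rho-\varepsilon/2)M .$$

We join these paths without using F. Contract each path to a vertex, so that arcs lead from the last vertex of one path to the first vertex of another. At most d arcs of F leave or enter each contracted vertex.

Start from any tour of the contracted graph. If it contains an arc of F, remove that arc by the exchange of Section 2.2. The expected number of new arcs in F is at most

$$\frac{4d}{m-1}+\frac{2md}{(m-1)(m-2)}\le\frac47+\frac8{21}<1,$$

where we used $d\le m/8$ and $m\ge8$. So some exchange introduces no arc of F, and we can find it by enumeration. After at most m exchanges we have a tour S that contains P and avoids F.

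All joining arcs of S have non-negative weight. Using (8),

$$w(S)\ge(\rho-\varepsilon)M+\frac\varepsilon2M\ge(\rho-\varepsilon)\,w_{\max}+(1-\rho+\varepsilon)\,w_{\min}.$$

This is the required inequality. ∎

**Corollary 3.2** *Given the 7/10-approximation for the MAXIMUM DIRECTED TSP of [12, Theorem 1], the directed TSP has a (3/10 + ε) z-approximation for every fixed ε > 0.*

## 4 Concluding remarks

By Theorem 3.1 and the observation before it, the infimum of the achievable z-factors for the directed TSP equals one minus the supremum of the achievable ratios for its maximization version. Further progress on either problem is thus progress on both.

We do not have such a reduction when the reference is the average tour, because an arbitrary maximization algorithm need not leave balanced ends. Lemma 2.5 identifies what would suffice: a θ-balanced path cover of expected cost at most $(1-\theta)c_{\min}$. For θ < 1/3 only the constants in that lemma change.

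We have not optimized the dependence of d, or of the running time, on ε. It would be interesting to obtain (2) by a fast combinatorial algorithm.

## References

[1] N. Alon and J. H. Spencer, *The Probabilistic Method*, Wiley (1992).

[2] Y. Amano and K. Makino, "A 3/4 differential approximation algorithm for traveling salesman problem", arXiv:2012.14079 (2020).

[3] C. Chekuri, J. Vondrák and R. Zenklusen, "Multi-budgeted matchings and matroid intersection via dependent rounding", *Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms* (2011).

[4] B. Escoffier and J. Monnot, "A better differential approximation ratio for symmetric TSP", *Theoretical Computer Science* **396**:63–70 (2008).

[5] C. Glaßer, C. Reitwießner and M. Witek, "Balanced combinations of solutions in multi-objective optimization", arXiv:1007.5475 (2010).

[6] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

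[7] G. Gutin and A. Yeo, "Polynomial approximation algorithms for the TSP and the QAP with a factorial domination number", *Discrete Applied Mathematics* **119**:107–116 (2002).

[8] R. Hassin and S. Khuller, "z-Approximations", *Journal of Algorithms* **41**:429–442 (2001).

[9] H. Kaplan, M. Lewenstein, N. Shafrir and M. Sviridenko, "Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs", *Journal of the ACM* **52**:602–626 (2005).

[10] J. Monnot, "Differential approximation results for the traveling salesman and related problems", *Information Processing Letters* **82**:229–235 (2002).

[11] K. Paluch, "Better approximation algorithms for maximum asymmetric traveling salesman and shortest superstring", arXiv:1401.3670 (2014).

[12] K. Paluch, "New approximation algorithms for maximum asymmetric traveling salesman and shortest superstring", arXiv:2005.10800 (2020).

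[13] K. Paluch, K. Elbassioni and A. van Zuylen, "Simpler approximation of the maximum asymmetric traveling salesman problem", *Proc. 29th Symposium on Theoretical Aspects of Computer Science* (2012).

[14] E. Zemel, "Measuring the quality of approximate solutions to zero-one programming problems", *Mathematics of Operations Research* **6**:319–332 (1981).
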